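\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vj}{\mathbf{j}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vO}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol\alpha}
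\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\od}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp degree bounds for linear minimizer-estimators\\ in convex polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For strongly convex polynomial optimization, the moment-sum-of-squares (SoS) hierarchy converges after finitely many levels, and its linear pseudo-moments return the minimizer. We determine how many levels this takes. For costs of fixed degree at least four and condition number $\kappa\geq 2$ on $[-1,1]^n$, the worst case is $\Theta(n\sqrt{\kappa})$. This holds for the Schm\"udgen-type hierarchy, and for the Putinar-type hierarchy whenever $\kappa\leq 2^n$. Thus the hierarchy needs semidefinite programs of exponential size on problems that are easy for gradient descent. There are even cubic costs, with Hessian arbitrarily close to the identity, for which the estimator stays near the center of the cube during $\Omega(n)$ levels, wherever the minimizer lies. The same construction yields convex constraints that the estimator violates during $\Omega(n)$ levels, and convex quartic forms that need SoS denominators of degree $\Omega(n)$. It also shows that no semidefinite moment relaxation of polynomial size satisfies Jensen's inequality.
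\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SoS) hierarchy \cite{Las01,Par00} approximates a polynomial optimization problem (POP)
\begin{equation}\label{eq:pop}
    f^\star := \min_{\vx\in\bK} f(\vx)
\end{equation}
by semidefinite programs of increasing size. The variable at level $d$ is a linear form $L$ on the polynomials of degree at most $d$, which stands in for a probability measure on $\bK$. Its mean $L(\bX)=(L(X_1),\ldots,L(X_n))$ is the simplest candidate for a minimizer. If the minimizer $\vx^\star$ is unique, this \emph{linear estimator} converges to it as $d\to\infty$ \cite{Sch05}, and Schlosser \cite{Schl25} proved that it does so at a polynomial rate.

The linear estimator is most natural for convex problems. For these, the mean of a measure is feasible, and by Jensen's inequality it costs no more than the measure itself. Lasserre \cite{Las09} showed that the same is true for pseudo-moments when the data are SoS convex, so that the first level is exact. Under strong convexity some finite level is exact \cite{Las09,dKL11,DL26}. These results are often summarized by saying that the hierarchy recognizes convexity without being told about it. But, as pointed out in \cite[Section 6]{Schl25}, beyond SoS convexity they give no bound on the level and no guarantee that the estimator is feasible. Convex polynomials can be minimized over polyhedra in polynomial time \cite{SSW25}, so one may hope that a low level suffices, at least for well-conditioned costs.

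We show that this hope fails, and we find the level that is needed. Let $\bK=[-1,1]^n$, fix $k\geq4$ and consider the costs of degree at most $k$ with $I\preceq\nabla^2f\preceq\kappa I$ on $\bK$, where $\kappa\geq 2$. Our main result, Corollary~\ref{cor:sharp}, is that the first level at which the linear estimator is exact for all these costs has order
\begin{equation*}
    n\sqrt{\kappa}.
\end{equation*}
For the preordering this holds for all $\kappa\geq2$, and for the quadratic module it holds for $2\leq\kappa\leq2^n$. The moment matrix at such a level has size exponential in $n$. The failure at lower levels can be complete. In Theorem~\ref{thm:cubic} the Hessian is within $\eta$ of the identity, so that one projected gradient step reduces the distance to $\vx^\star$ by the factor $\eta$. Nevertheless, for a number of levels proportional to $n$, the estimator barely leaves the center of the cube.

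The lower bounds start from the pseudo-moments that Grigoriev \cite{Gri01} and Schoenebeck \cite{Scho08} constructed for unsatisfiable systems of parity equations. The new observation is that such systems produce \emph{convex} polynomials. For instance, a suitably weighted least-squares residual of a random system is strongly convex on all of $\R^n$ (Lemma~\ref{lem:F}). An argument from complex analysis then turns degree $n$ into degree $n\sqrt\kappa$. The upper bounds use the polynomial kernel method \cite{FF21,LS23}, with an error estimate that does not depend on the dimension.

The text is organized as follows. Section~\ref{sec:prelim} recalls the hierarchy and states the question. Section~\ref{sec:parity} constructs the convex polynomials, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:feas} treats feasibility of the estimator. Section~\ref{sec:alt} shows that neither denominators nor other semidefinite relaxations remove the obstruction, and Section~\ref{sec:concl} concludes. Two longer proofs are in the appendix.

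\section{Notation}

Vectors are written in bold, $\one=(1,\ldots,1)$ and $[n]=\{1,\ldots,n\}$. The polynomials in $\bX=(X_1,\ldots,X_n)$ of degree at most $d$ form the space $\R[\bX]_d$, and $\Sigma$ is the cone of sums of squares. For $S\subset[n]$ we put $\bX^S=\prod_{i\in S}X_i$ and $\vx_S=(x_i)_{i\in S}$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{q}_1$ for the sum of the absolute values of the coefficients of a polynomial $q$. The first-order Taylor remainder of $f$ at $\vy$ is
\begin{equation*}
    D_f(\bX,\vy):=f(\bX)-f(\vy)-\nabla f(\vy)^T(\bX-\vy).
\end{equation*}
The letters $c,C$ denote positive absolute constants, and $C(k)$ denotes a constant that depends only on $k$. Their values may change between occurrences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Moment-SoS hierarchy on the hypercube}

Levels $d$ are always even. For a tuple $\vp=(p_i)_i$ of polynomials, the truncated quadratic module and the truncated preordering are
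\begin{equation*}
    \cQ_d(\vp):=\Big\{\sigma_0+\sum_i\sigma_ip_i\Big\}\ \subset\ \cT_d(\vp):=\Big\{\sum_{S}\sigma_S\prod_{i\in S}p_i\Big\},
\end{equation*}
where all multipliers belong to $\Sigma$ and every summand has degree at most $d$. Unless stated otherwise, $\bK=[-1,1]^n$ and $p_i=1-X_i^2$, and we omit $\vp$. The symbol $\cC_d$ stands for either of the two cones.

\begin{definition}[Moment hierarchy; \cite{Las01}]
For $d\geq\deg(f)$, the moment relaxation of level $d$ is
\begin{equation}\label{eq:mom}
    m_d^\star:=\min\big\{L(f)\;:\;L:\R[\bX]_d\to\R\text{ linear},\ L\geq0\text{ on }\cC_d,\ L(1)=1\big\}.
\end{equation}
The linear estimator of a feasible $L$ is the point $L(\bX)\in\R^n$.
\end{definition}

We use two standard facts. First, $1-\bX^{2\balpha}\in\cQ_d$ for $|\balpha|\leq d/2$. By the Cauchy-Schwarz inequality, all pseudo-moments of a feasible $L$ therefore lie in $[-1,1]$. Hence the feasible set is compact, and
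\begin{equation}\label{eq:bounded}
    L(\bX)\in\bK,\qquad |L(q)|\leq\norm{q}_1\quad\text{for }q\in\R[\bX]_d.
\end{equation}
Second, the uniform measure on $\bK$ is strictly feasible, so semidefinite duality gives
\begin{equation}\label{eq:dual}
    m_d^\star=\max\{s\in\R:f-s\in\cC_d\}.
\end{equation}

\subsection{Convexity and finite convergence}

A polynomial is SoS convex if its Hessian equals $M^TM$ for a polynomial matrix $M$. For such $f$ one has $D_f(\bX,\vy)\in\Sigma$ for every $\vy$ \cite{HN10}. Taking $\vy=L(\bX)$ gives Jensen's inequality
\begin{equation}\label{eq:jensen}
    f(L(\bX))\leq L(f)
\end{equation}
for all feasible $L$ \cite{Las09}. If $f$ is only strongly convex on $\bK$, then \eqref{eq:jensen} holds from some level on \cite{DL26}. That level is expressed through the degree of a certificate for the Hessian, and this degree is the quantity that has to be bounded.

\begin{definition}[Level of exactness]
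Let $\cF(n,k,\kappa)$ be the set of $f\in\R[\bX]_k$ with $I\preceq\nabla^2f(\vx)\preceq\kappa I$ for all $\vx\in\bK$. Let $d_{\cC}(n,k,\kappa)$ be the smallest level $d\geq k$ such that, for every $f\in\cF(n,k,\kappa)$, every optimal solution $L$ of \eqref{eq:mom} satisfies $L(\bX)=\vx^\star$.
\end{definition}

\section{Convex polynomials from parity equations}\label{sec:parity}

A family $E$ of three-element subsets of $[n]$ and signs $b_e\in\{\pm1\}$ define the system of equations $b_e\vx^e=1$, $e\in E$, for $\vx\in\{\pm1\}^n$. We associate with it the cubic form
\begin{equation*}
    W:=\sum_{e\in E}b_e\bX^e.
\end{equation*}

\begin{prop}\label{prop:inst}
There are absolute constants $c_0>0$ and $C_0\geq1$ with the following property. Let $\Delta\geq2$ be an integer, $n$ a multiple of $3$, and $\ell$ an even integer with $4\leq\ell\leq c_0n/\Delta^3$. Then there exist $E$ and $(b_e)_{e\in E}$ such that:
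\begin{enumerate}
    \item[a)] Every $i\in[n]$ lies in exactly $\Delta$ members of $E$. In particular, $|E|=\Delta n/3$.
    \item[b)] For all $\vx\in[-1,1]^n$ we have $\norm{\nabla^2W(\vx)}\leq\rho:=C_0\Delta^{4/5}$.
    \item[c)] There is a linear form $\Lambda$ on $\R[\bX]_\ell$ that is non-negative on squares, depends only on the values of a polynomial on $\{\pm1\}^n$, and satisfies
    \begin{equation*}
        \Lambda(1)=1,\qquad\Lambda(\bX)=\vO,\qquad\Lambda(qW)=|E|\,\Lambda(q)\quad\text{for }\deg(q)\leq\ell-3.
    \end{equation*}
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:inst}. Part c) is the construction of \cite{Gri01,Scho08}: the form $\Lambda$ behaves as if all equations were satisfied. Part b) improves on the trivial bound $2\Delta$ simultaneously at all points of the cube, and it is the source of convexity.

By c), the restriction of $\Lambda$ is feasible for \eqref{eq:mom} at every level $d\leq\ell$, for both cones. Moreover,
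\begin{align}
    |\Lambda(q)|&\leq 2^n\max_{\vz\in\{\pm1\}^n}|q(\vz)| &&\text{for }\deg(q)\leq\ell,\label{eq:Lsup}\\
    |\Lambda(\sigma q)|&\leq\norm{q}_1\,\Lambda(\sigma) &&\text{for }\sigma\in\Sigma\text{ with }\deg(\sigma)+2\deg(q)\leq\ell.\label{eq:Lweight}
\end{align}
For \eqref{eq:Lsup}, apply \eqref{eq:bounded} to the multilinear reduction of $q$, whose coefficients are bounded by the maximum on the right. For \eqref{eq:Lweight}, note that $1\pm\bX^{\balpha}=\frac12(1\pm\bX^{\balpha})^2$ on $\{\pm1\}^n$.

The next lemma extends the bound b) from the cube to the whole space.

\begin{lem}\label{lem:global}
Let $\delta:=\sqrt{\rho/\Delta}$. For all $t\in\R$ and $\vx,\vv\in\R^n$ we have
\begin{equation*}
    \big|t\,\vv^T\nabla^2W(\vx)\vv\big|\leq\delta\sum_{e\in E}\big(t^2+\norm{\vx_e}^2\big)\norm{\vv_e}^2.
\end{equation*}
\end{lem}

\begin{proof}
Write $\vx=\vx'+\vx''$, where $\vx'$ keeps the coordinates with $|x_i|\leq|t|/\delta$ and $\vx''$ keeps the others. The Hessian of $W$ is linear in $\vx$. By b) and a), the contribution of $\vx'$ is at most
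\begin{equation*}
    t^2\delta^{-1}\rho\norm{\vv}^2=\delta t^2\Delta\norm{\vv}^2=\delta t^2\sum_e\norm{\vv_e}^2.
\end{equation*}
The contribution of $\vx''$ is $\sum_eb_e\sum_{i\in e}2tx_i''\,\vv^{e\setminus\{i\}}$. Here $|tx_i''|\leq\delta x_i^2$ and $2|\vv^{e\setminus\{i\}}|\leq\norm{\vv_e}^2$, so its absolute value is at most $\delta\sum_e\norm{\vx_e}^2\norm{\vv_e}^2$.
\end{proof}

\paragraph{A strongly convex least-squares problem}
Fix $\Delta$ so large that $\delta\leq1/36$. For a large multiple $n$ of $3$, apply Proposition~\ref{prop:inst} with the largest admissible $\ell$. Then $\ell\geq\gamma n$ for an absolute constant $\gamma\in(0,1)$. We call these data the \emph{standard instance}, and define
\begin{equation}\label{eq:F}
    F:=\sum_{e\in E}\psi_e,\qquad\psi_e:=\sum_{i\in e}\Big(\big(b_e\bX^{e\setminus\{i\}}-X_i\big)^2+\tfrac5{12}\big(X_i^2-1\big)^2\Big).
\end{equation}
In its three variables, $\psi_e$ vanishes exactly at the four solutions of the corresponding parity equation, so it is far from convex. The sum behaves differently.

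\begin{lem}\label{lem:F}
The polynomial $F$ has the following properties.
\begin{enumerate}
    \item[a)] $\nabla^2F\succeq\frac\Delta6I$ on $\R^n$, and $\nabla^2F\preceq31\Delta R^2I$ on $[-R,R]^n$ for $R\geq1$. The minimum of $F$ is $F(\vO)=\frac54|E|$.
    \item[b)] $\Lambda(qF)=0$ for $\deg(q)\leq\ell-4$.
    \item[c)] $D_F(\bX,\vy)\in\Sigma$ for $\vy=126\cdot\one$.
\end{enumerate}
\end{lem}

\begin{proof}
Expanding the squares gives
\begin{equation}\label{eq:psi}
    \psi_e=\tfrac54+\tfrac16\norm{\bX_e}^2-6b_e\bX^e+\phi(\bX_e),\qquad\phi(\vz):=\tfrac12\norm{\vz}^4-\tfrac1{12}\sum_{i=1}^3z_i^4.
\end{equation}
We have $\nabla^2\phi(\vz)=2\norm{\vz}^2I+4\vz\vz^T-\mathrm{diag}(z_i^2)$, and hence
\begin{equation}\label{eq:phi}
    \vu^T\nabla^2\phi(\vz)\vu-\norm{\vz}^2\norm{\vu}^2=4(\vz^T\vu)^2+\sum_{i\neq j}z_i^2u_j^2.
\end{equation}

a) By \eqref{eq:psi}, \eqref{eq:phi} and Lemma~\ref{lem:global} with $t=1$,
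\begin{equation*}
    \vv^T\nabla^2F(\vx)\vv\geq\sum_e\Big(\tfrac13+\norm{\vx_e}^2-6\delta\big(1+\norm{\vx_e}^2\big)\Big)\norm{\vv_e}^2\geq\tfrac\Delta6\norm{\vv}^2.
\end{equation*}
On $[-R,R]^n$ we have $\norm{\nabla^2\psi_e}\leq\frac13+12R+18R^2\leq31R^2$, which gives the upper bound. Finally, $\nabla F(\vO)=\vO$ by \eqref{eq:psi}.

b) On $\{\pm1\}^n$ we have $F=6(|E|-W)$.

c) We treat each $\psi_e$ separately and write $\vu=\bX_e-\vy_e$. By Taylor's formula, \eqref{eq:phi} and closedness of the cone of quartic sums of squares, $D_\phi(\bX_e,\vy_e)$ is a sum of squares plus
\begin{equation*}
    \norm{\vu}^2\int_0^1(1-t)\norm{\vy_e+t\vu}^2\,\od t=\norm{\vu}^2\Big(\tfrac12\norm{\vy_e}^2+\tfrac13\vy_e^T\vu+\tfrac1{12}\norm{\vu}^2\Big).
\end{equation*}
The bracket exceeds $\frac1{42}(\norm{\vy_e}^2+\norm{\vu}^2)=1134+\frac1{42}\norm{\vu}^2$ by a non-negative quadratic polynomial, which is a sum of squares. The Taylor remainder of $\bX^e$ at $\vy$ is $126\sum_{i<j}u_iu_j+u_1u_2u_3$. So it suffices to observe that
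\begin{multline*}
    1134\norm{\vu}^2+\tfrac1{42}\norm{\vu}^4-6b_e\Big(126\sum_{i<j}u_iu_j+u_1u_2u_3\Big)
    =756\Big(\norm{\vu}^2-b_e\sum_{i<j}u_iu_j\Big)\\+\tfrac1{42}(u_1u_2-126b_eu_3)^2+378(u_1^2+u_2^2)+\tfrac1{42}\big(\norm{\vu}^4-u_1^2u_2^2\big)
\end{multline*}
is a sum of squares.
\end{proof}

\section{Degree bounds for the estimated minimizers}\label{sec:main}

\subsection{Almost perfectly conditioned costs}

Before the first lower bound, we show that pseudo-moments which nearly satisfy the parity equations have a small mean.

\begin{lem}\label{lem:mean}
In the setting of Proposition~\ref{prop:inst}, let $L$ be feasible for \eqref{eq:mom} at a level $d\geq4$. Then
\begin{equation*}
    \Delta\norm{L(\bX)}^2\leq\rho n+6\big(|E|-L(W)\big).
\end{equation*}
\end{lem}

\begin{proof}
Put $\vx:=L(\bX)\in\bK$, and $a_{e,i}:=L(b_e\bX^{e\setminus\{i\}})$ for $i\in e$. By the Cauchy-Schwarz inequality and \eqref{eq:bounded},
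\begin{equation*}
    x_i^2-2x_ia_{e,i}\leq(a_{e,i}-x_i)^2\leq L\big((b_e\bX^{e\setminus\{i\}}-X_i)^2\big)\leq2-2L(b_e\bX^e).
\end{equation*}
We sum over all $e\in E$ and $i\in e$. The claim follows from
\begin{equation*}
    2\sum_{e}\sum_{i\in e}x_ia_{e,i}=L\big(\bX^T\nabla^2W(\vx)\bX\big)\leq\rho\,L(\norm{\bX}^2)\leq\rho n.\qedhere
\end{equation*}
\end{proof}

\begin{thm}\label{thm:cubic}
There is an absolute constant $c>0$ such that the following holds. Let $\eta\in(0,1)$, and let $n$ be a multiple of $3$ with $c\eta^{45}n\geq4$. There is a cubic polynomial $g$ with
\begin{equation*}
    (1-\eta)I\preceq\nabla^2g\preceq(1+\eta)I\quad\text{on }\bK
\end{equation*}
and with the following property. For any $\vy\in\bK$, consider the cost $f:=D_g(\bX,\vy)$, which has the same Hessian as $g$ and the minimizer $\vx^\star=\vy$. At every level $4\leq d\leq c\eta^{45}n$, and for both cones,
\begin{equation*}
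    m_d^\star\leq f^\star-\frac{14n}{\eta^2},
\end{equation*}
and every feasible $L$ with $L(f)\leq m_d^\star+n$ satisfies
\begin{equation*}
    \norm{L(\bX)}\leq\eta\sqrt n.
\end{equation*}
\end{thm}

\begin{proof}
Take $\Delta:=\lceil(55C_0)^5\eta^{-15}\rceil$, so that $\rho/\Delta\leq\eta^3/55$. For a small absolute constant $c$ we have $c\eta^{45}\leq c_0/\Delta^3$. Apply Proposition~\ref{prop:inst} with the largest admissible $\ell$; then $d\leq\ell$. We set
\begin{equation*}
    g:=\tfrac12\norm{\bX}^2-\frac\eta\rho W.
\end{equation*}
The bounds on the Hessian follow from Proposition~\ref{prop:inst}~b). They imply $f^\star=f(\vy)=0$, $\norm{\nabla g(\vy)}\leq2\sqrt n$ and $0\leq f(\vO)\leq n$. Therefore
\begin{equation*}
    f=h-\frac\eta\rho W\qquad\text{with}\qquad h:=\tfrac12\norm{\bX}^2-\nabla g(\vy)^T\bX+f(\vO),\quad\norm{h}_1\leq4n.
\end{equation*}
Since $\Lambda$ is feasible,
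\begin{equation}\label{eq:cubicgap}
    m_d^\star\leq\Lambda(f)\leq4n-\frac\eta\rho|E|\leq4n-\frac{55n}{3\eta^2}\leq-\frac{14n}{\eta^2}.
\end{equation}
Now let $L(f)\leq m_d^\star+n$. From \eqref{eq:cubicgap} and $L(h)\geq-4n$ we get $\frac\eta\rho(|E|-L(W))\leq9n$. Lemma~\ref{lem:mean} gives $\Delta\norm{L(\bX)}^2\leq55\rho n/\eta\leq\Delta\eta^2n$.
\end{proof}

\begin{rem}[Size of the error]
The cost in Theorem~\ref{thm:cubic} takes values in $[0,4n]$ on $\bK$. So the relaxation gap can exceed the range of $f$ by any prescribed factor. If $\vy$ is a vertex, the estimator is at distance at least $(1-\eta)\sqrt n$ from it. In contrast, the map $\vx\mapsto\vx-\nabla f(\vx)$ is $\eta$-Lipschitz on $\bK$ and fixes $\vy$. One projected gradient step from the origin thus ends within $\eta\sqrt n$ of $\vy$.
\end{rem}

\subsection{Dependence on the condition number}

The form $\Lambda$ lives on $\{\pm1\}^n$ and has degree below $n$. To reach higher levels, we place $\{\pm1\}^n$ inside the large cube $[-R,R]^n$. We show that, on these points, a certificate of degree $d$ for the large cube is exponentially close to a sum of squares of degree $\ell$, as long as $d/R$ is a small multiple of $n$. The use of growth estimates for polynomials to bound the degree of certificates from below goes back to Stengle \cite{Ste96}.

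\begin{lem}\label{lem:amplify}
There is an absolute constant $c_1>0$ such that the following holds for the standard instance with $n$ large. If $R\geq1$, $d\leq c_1nR$ and
\begin{equation*}
    F-s\in\cT_d(R^2-X_1^2,\ldots,R^2-X_n^2),
\end{equation*}
then $s\leq|E|/4$.
\end{lem}

\begin{proof}
We may assume $s\geq0$. Put $A:=16^{2/\gamma}$ and $c_1:=(\log2)/A$.
\begin{enumerate}
\item \textit{Trigonometric substitution.} Set $X_i=R\sin\theta_i$, so that $R^2-X_i^2=(R\cos\theta_i)^2$. The certificate becomes
\begin{equation*}
    F(R\sin\theta_1,\ldots,R\sin\theta_n)-s=\norm{Q(\boldsymbol\theta)}^2,
\end{equation*}
where $Q$ is a vector of real trigonometric polynomials whose frequencies have $\ell^1$-norm at most $d/2$. Let $a:=\arcsin(1/R)\leq2/R$. For $\vz\in\{\pm1\}^n$ define $h_\vz(t):=Q(ta\vz)$. This is a finite exponential sum with frequencies in $[-\omega,\omega]$, where $\omega:=d/R$, and
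\begin{equation*}
    \norm{h_\vz(1)}^2=F(\vz)-s.
\end{equation*}

\item \textit{Growth of $h_\vz$.} For real $t$ let $\lambda:=R\sin(ta)$, so that $|\lambda|\leq2|t|$. By \eqref{eq:F},
\begin{equation*}
    \norm{h_\vz(t)}^2\leq F(\lambda\vz)\leq8|E|(1+\lambda^2)^2\leq144|E|(1+t^2)^2.
\end{equation*}
The function $h_\vz(t)\exp(\mathrm{i}\omega t)/(t+\mathrm{i})^2$ is holomorphic on the closed upper half-plane and tends to zero at infinity there. We apply the maximum principle to it, and argue symmetrically in the lower half-plane. This gives
\begin{equation*}
    \norm{h_\vz(t)}\leq12\sqrt{|E|}\,(1+|t|)^2\exp(\omega|t|)\quad\text{for all }t\in\mathbb C.
\end{equation*}

\item \textit{Truncation.} Let $P$ be the Taylor polynomial of order $\ell/2$ of $\vx\mapsto Q(a\vx)$ at the origin. Then $P(\vz)$ is the value at $t=1$ of the Taylor polynomial of $h_\vz$ of the same order. We use Cauchy's estimates on the circle $|t|=A$. Since $\exp(\omega A)\leq2^n$ and $\sum_{j>\ell/2}A^{-j}\leq A^{-\ell/2}\leq16^{-n}$, we obtain
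\begin{equation*}
    \norm{h_\vz(1)-P(\vz)}\leq\varepsilon_n\sqrt{|E|},\qquad\varepsilon_n:=12(1+A)^2\,8^{-n}.
\end{equation*}

\item \textit{Applying $\Lambda$.} By Step 2, $\norm{h_\vz(1)}\leq24\sqrt{|E|}$. Hence the polynomial $\norm{P}^2-F+s$, of degree at most $\ell$, is bounded in absolute value by $\varepsilon_n(48+\varepsilon_n)|E|$ on $\{\pm1\}^n$. From $\Lambda(\norm{P}^2)\geq0$, $\Lambda(F)=0$ and \eqref{eq:Lsup} we conclude
\begin{equation*}
    s\leq\Lambda\big(\norm{P}^2-F+s\big)\leq2^n\varepsilon_n(48+\varepsilon_n)|E|.
\end{equation*}
The factor in front of $|E|$ is independent of $R$ and $d$, and tends to zero as $n\to\infty$.\qedhere
\end{enumerate}
\end{proof}

Lemma~\ref{lem:amplify} gives a gap between optimal values. To pass to the estimator, we use that the estimator determines the derivative of the optimal value under linear perturbations of the cost.

\begin{thm}\label{thm:lower}
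There are absolute constants $c>0$ and $n_0$ such that the following holds for both cones. Let $n\geq n_0$, $\kappa\geq2$ and $4\leq d\leq cn\sqrt\kappa$. Then there is $f\in\cF(n,4,\kappa)$ for which every optimal solution $L$ of \eqref{eq:mom} satisfies
\begin{equation*}
    \norm{L(\bX)-\vx^\star}\geq c\sqrt n\,\min\Big\{1,\frac nd\Big\}.
\end{equation*}
In particular, $m_d^\star<f^\star$.
\end{thm}

\begin{proof}
We may assume that $3$ divides $n$. Indeed, adding $X_i^2/2$ in one or two new variables does not change $m_d^\star$, and optimal solutions restrict to optimal solutions.

Apply Theorem~\ref{thm:cubic} with $\eta=1/3$ and a vertex $\vy$, and multiply the cost by $3/2$. This gives an element of $\cF(n,3,2)$ with error at least $\frac23\sqrt n$ at all levels $4\leq d\leq c_2n$, for an absolute constant $c_2>0$. So assume $d>c_2n$, and put
\begin{equation*}
    R:=\max\Big\{\frac1{c_1},\frac{126}{c_2}\Big\}\cdot\frac dn.
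\end{equation*}
Then $R\geq126$ and $d\leq c_1nR$. If $c$ is small enough, also $186R^2\leq\kappa$.

We work on $[-R,R]^n$ with the constraints $R^2-X_i^2\geq0$. Let $\vw:=\nabla F(126\cdot\one)$ and $F_t:=F-t\,\vw^T\bX$ for $t\in[0,1]$. Denote by $v(t)$ the minimum of $F_t$ on $[-R,R]^n$, by $\vx_t$ its minimizer, and by $v_d(t)$ the value of the relaxation of level $d$. Lemma~\ref{lem:F}~a), Lemma~\ref{lem:amplify} and \eqref{eq:dual} give the first of the relations
\begin{equation}\label{eq:ends}
    v(0)-v_d(0)\geq|E|,\qquad v(1)-v_d(1)=0,
\end{equation}
and Lemma~\ref{lem:F}~c) gives the second.

Both $v$ and $v_d$ are minima of affine functions of $t$ over compact sets, so they are Lipschitz. Where both are differentiable, $v'(t)=-\vw^T\vx_t$ and $v_d'(t)=-\vw^TL(\bX)$ for every $L$ that is optimal for $F_t$. By \eqref{eq:ends}, there is such a point $t\in(0,1)$ with $v'(t)-v_d'(t)\leq-|E|$. Lemma~\ref{lem:F}~a) gives $\norm{\vw}\leq31\cdot126^3\Delta\sqrt n$. Hence every optimal $L$ for this $F_t$ satisfies
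\begin{equation*}
    \norm{L(\bX)-\vx_t}\geq\frac{|E|}{\norm{\vw}}\geq\frac{\sqrt n}{93\cdot126^3}.
\end{equation*}
Finally, let $f(\bX):=\frac6{\Delta R^2}F_t(R\bX)$. By Lemma~\ref{lem:F}~a) we have $f\in\cF(n,4,186R^2)$. The rescaling divides distances by $R$, which gives the claimed bound. If $m_d^\star$ were equal to $f^\star$, evaluation at $\vx^\star$ would be an optimal solution with error zero.
\end{proof}

\begin{rem}[The Euclidean ball]\label{rem:ball}
For $4\leq d\leq\ell$, the form $\Lambda$ is also feasible for the constraint $126^2n-\norm{\bX}^2\geq0$. Thus \eqref{eq:ends} holds on this ball, and the last part of the proof applies unchanged. After rescaling, we get for each level $4\leq d\leq\gamma n$ a quartic that is strongly convex on $\R^n$ and whose estimator on the unit ball has error at least $c$. Its condition number on the ball, however, grows with $n$.
\end{rem}

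\subsection{A matching upper bound}

The upper bound rests on an effective Positivstellensatz for polynomial matrices, with degree linear in $n$. It is proved in Appendix~\ref{app:psatz}.

\begin{prop}\label{prop:psatz}
Let $H$ be a symmetric $n\times n$ matrix with entries in $\R[\bX]_k$ such that $I\preceq H\preceq\kappa I$ on $\bK$. Assume that
\begin{equation}\label{eq:level}
    d\geq C(k)\,n\sqrt\kappa\quad\text{if }\cC_d=\cT_d,\qquad\qquad d\geq C(k)\,(n+\log\kappa)\sqrt\kappa\quad\text{if }\cC_d=\cQ_d.
\end{equation}
Then $(\bX-\vy)^T\big(H-\frac14I\big)(\bX-\vy)\in\cC_d$ for every $\vy\in\R^n$.
\end{prop}

From here we follow the route from the Hessian to Jensen's inequality that is used in \cite{HN10,Las09,DL26}.

\begin{thm}\label{thm:upper}
Let $f\in\cF(n,k,\kappa)$ and let $d\geq k$ satisfy \eqref{eq:level}. Then
\begin{equation}\label{eq:cert}
    D_f(\bX,\vy)-\tfrac18\norm{\bX-\vy}^2\in\cC_d\quad\text{for all }\vy\in\bK.
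\end{equation}
Consequently $m_d^\star=f^\star$, and every feasible $L$ satisfies
\begin{equation*}
    f(L(\bX))\leq L(f)\qquad\text{and}\qquad\norm{L(\bX)-\vx^\star}^2\leq8\big(L(f)-m_d^\star\big).
\end{equation*}
\end{thm}

\begin{proof}
By Taylor's formula, $D_f(\bX,\vy)=\frac12(\bX-\vy)^TH_\vy(\bX)(\bX-\vy)$ with
\begin{equation*}
    H_\vy(\bX):=2\int_0^1(1-t)\,\nabla^2f\big(\vy+t(\bX-\vy)\big)\,\od t.
\end{equation*}
Since $\bK$ is convex, $I\preceq H_\vy\preceq\kappa I$ on $\bK$, and \eqref{eq:cert} follows from Proposition~\ref{prop:psatz}. Applying a feasible $L$ gives
\begin{equation*}
    L(f)\geq f(\vy)+\nabla f(\vy)^T(L(\bX)-\vy)+\tfrac18\norm{L(\bX)-\vy}^2.
\end{equation*}
The choice $\vy=L(\bX)\in\bK$ yields Jensen's inequality, and hence $m_d^\star=f^\star$. For $\vy=\vx^\star$ the linear term is non-negative, which yields the last claim.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

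\begin{cor}[Sharp level of exactness]\label{cor:sharp}
For all $n\geq n_0$, $k\geq4$ and $\kappa\geq2$,
\begin{align*}
    c\,n\sqrt\kappa\ &\leq\ d_\cT(n,k,\kappa)\ \leq\ C(k)\,n\sqrt\kappa,\\
    c\,n\sqrt\kappa\ &\leq\ d_\cQ(n,k,\kappa)\ \leq\ C(k)\,(n+\log\kappa)\sqrt\kappa.
\end{align*}
The same bounds hold for the first level at which $m_d^\star=f^\star$ for all $f\in\cF(n,k,\kappa)$.
\end{cor}

\begin{rem}[Comparison to earlier degree bounds]
De Klerk and Laurent \cite{dKL11} showed that the level of exactness of a convex POP cannot be bounded in terms of the dimension and the degrees alone. Bounds on the exact level under quantitative optimality conditions are studied in \cite{Exact26}. To our knowledge, no lower bound growing with $n$ was known for convex costs with bounded condition number. The rates in \cite{Schl25} for the estimator, and the rate $\mathcal O(d^{-4})$ in \cite{BGH26} for the optimal value on the cube, describe the decay of the error as $d\to\infty$. Theorem~\ref{thm:cubic} shows that, even under convexity, no bound of this kind can be informative in the worst case before $d$ has order $n$.
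\end{rem}

\begin{rem}[Cubic costs]
For the preordering, the factor $\sqrt\kappa$ requires $k\geq4$. If $f$ is cubic and convex on $\bK$, then $H_\vy$ is affine, so
\begin{equation*}
    H_\vy(\bX)=\sum_{\vz\in\{\pm1\}^n}H_\vy(\vz)\prod_{i=1}^n\frac{1+z_iX_i}{2}.
\end{equation*}
Since $1\pm X_i\in\cQ_2$, we get $D_f(\bX,\vy)\in\cT_{2n+2}$ for $\vy\in\bK$, and hence Jensen's inequality. With Theorem~\ref{thm:cubic}, this shows that $d_\cT(n,3,\kappa)$ has order $n$, uniformly in $\kappa\geq2$.
\end{rem}

\section{Feasibility of the estimated minimizer}\label{sec:feas}

On the cube the estimator is always feasible. For other convex sets, feasibility is derived in \cite[Section 6]{Schl25} from the \emph{Putinar bounded degree representation} (P-BDR) property. It holds with order $d$ if every affine function that is non-negative on the set belongs to $\cQ_d(\vp)$. We show that a single strongly concave constraint can force this order to be proportional to $n$.

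\begin{cor}\label{cor:feas}
For every large multiple $n$ of $3$ there is a quartic $p_0$, strongly concave on $\R^n$, such that $\bK':=\{p_0\geq0\}$ is a convex body of diameter at most $1$ in the interior of $[-1,1]^n$, and the following holds for $\vp=(p_0,1-X_1^2,\ldots,1-X_n^2)$.
\begin{enumerate}
    \item[a)] For the cost $\one^T\bX$, the cone $\cQ_d(\vp)$ and any level $4\leq d\leq cn$, every optimal $L$ satisfies $\mathrm{dist}(L(\bX),\bK')\geq\sqrt n/200$.
    \item[b)] The smallest order of the P-BDR property lies between $cn$ and $Cn$.
\end{enumerate}
\end{cor}

\begin{proof}
Take the standard instance, $\vy:=\one/100$, $\vw:=\nabla F(\vy)$ and $p_0:=\Delta/48-D_F(\bX,\vy)$. By Lemma~\ref{lem:F}~a), the set $\bK'$ lies in the ball of radius $1/2$ around $\vy$, and $\norm{\vw}\leq0.31\Delta\sqrt n$. Let $\sigma\in\Sigma$ have degree at most $\ell-4$. By Lemma~\ref{lem:F}~b) and \eqref{eq:Lweight},
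\begin{equation*}
    \Lambda(\sigma p_0)\geq\Big(F(\vy)-\sum_i|w_i|-\vw^T\vy\Big)\Lambda(\sigma)\geq\big(\tfrac5{12}-0.31-0.0031\big)\Delta n\,\Lambda(\sigma)\geq0.
\end{equation*}
So $\Lambda$ is feasible at all levels $d\leq\ell$, and every optimal $L$ has $\one^TL(\bX)\leq\one^T\Lambda(\bX)=0$. On $\bK'$ we have $\one^T\vx\geq n/100-\sqrt n/2\geq n/200$ for large $n$. This proves a). It also shows that $\one^T\bX-n/200$ is non-negative on $\bK'$ but does not belong to $\cQ_\ell(\vp)$, which is the lower bound in b).

For the upper bound, let $q$ be affine and non-negative on $\bK'$, with minimizer $\vz\in\bK'$. Since $p_0(\vy)>0$, there is a multiplier $\lambda\geq0$ with $\nabla q=\lambda\nabla p_0(\vz)$ and $\lambda p_0(\vz)=0$. Therefore
\begin{equation*}
    q=q(\vz)+\lambda p_0+\lambda D_F(\bX,\vz).
\end{equation*}
As $\frac6\Delta F\in\cF(n,4,186)$, the last term belongs to $\cQ_d$ for some $d\leq Cn$ by \eqref{eq:cert}.
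\end{proof}

\section{Discussion on alternative relaxations}\label{sec:alt}

One may ask whether other certificates exploit convexity better. We consider two natural candidates.

\paragraph{Sums of squares with denominators}
Blekherman \cite{Ble09} proved by a volume argument that some convex forms are not sums of squares, and Saunderson \cite{Sau23} found an explicit one. Blekherman, Gouveia and Pfeiffer \cite{BGP16} found non-negative quartics that need SoS multipliers of degree linear in $n$. Our construction gives both properties at once.

\begin{cor}\label{cor:forms}
For every large multiple $n$ of $3$ there is a convex, positive definite quartic form $G$ in $n+1$ variables such that every non-zero $\sigma\in\Sigma$ with $\sigma G\in\Sigma$ has degree at least $cn$.
\end{cor}

\begin{proof}
For the standard instance, set
\begin{equation*}
    G(X_0,\bX):=\sum_{e\in E}\big(X_0^2+\norm{\bX_e}^2\big)^2-17X_0W(\bX).
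\end{equation*}
Consider second derivatives at $(t,\vx)$ in the direction $(s,\vv)$, and put
\begin{equation*}
    B:=\sum_e\big(t^2+\norm{\vx_e}^2\big)\big(s^2+\norm{\vv_e}^2\big).
\end{equation*}
The sum in the definition of $G$ contributes at least $4B$. The second derivative of $X_0W$ is $t\,\vv^T\nabla^2W(\vx)\vv+s\,\vx^T\nabla^2W(\vv)\vx$, which is at most $2\delta B$ by Lemma~\ref{lem:global}. As $34\delta<4$, the form $G$ is convex. Taking $(s,\vv)=(t,\vx)$ shows that it is positive definite.

Suppose that $\sigma$ is a multiplier of degree at most $\ell-8$. Passing to leading forms, we may assume that $\sigma$ is homogeneous, so that $\sigma(1,\bX)\neq0$. For $\va\in\R^n$ put $\sigma_\va:=\sigma(1,\bX+\va)$ and $G_\va:=G(1,\bX+\va)$. The polynomial $\va\mapsto\Lambda(\sigma_\va)$ is non-negative, and it has the same leading form as $\sigma(1,\cdot)$. Hence we can choose $\va$ close to $\vO$ with $\Lambda(\sigma_\va)>0$ and $\norm{G_\va-G_\vO}_1<|E|$. On $\{\pm1\}^n$ we have $G_\vO=16|E|-17W$. By Proposition~\ref{prop:inst}~c) and \eqref{eq:Lweight},
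\begin{equation*}
    \Lambda(\sigma_\va G_\va)\leq\big(-|E|+\norm{G_\va-G_\vO}_1\big)\Lambda(\sigma_\va)<0.
\end{equation*}
This contradicts $\sigma_\va G_\va\in\Sigma$.
\end{proof}

\paragraph{General semidefinite relaxations}
By a \emph{semidefinite moment relaxation of size $N$} we mean a set $\cL$ of linear forms on $\R[\bX]_3$ that contains the evaluations at all points of $[-1,1]^n$ and is the linear image of an affine section of the cone of positive semidefinite $N\times N$ matrices. As in \eqref{eq:mom}, the set $\cL$ does not depend on the cost.

We use a theorem of Lee, Raghavendra and Steurer \cite[Theorem 1.8]{LRS15}. Let $\ell$ be even, and suppose that $g:\{\pm1\}^{m}\to[0,\infty)$ does not agree with any sum of squares of degree at most $\ell$. Consider the matrix with entries $g(\vx_S)$, indexed by the $m$-element sets $S\subset[n]$ and the points $\vx\in\{\pm1\}^n$. The theorem states that, for $n\geq2m$, its positive semidefinite rank is at least $c(g)(n/\log n)^{\ell/4}$, where $c(g)>0$.

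\begin{cor}\label{cor:lifts}
For each $n$, let $\cL_n$ be a semidefinite moment relaxation of size $N_n$. Assume that $L(f)\geq f^\star$ for all $L\in\cL_n$ and all cubics $f$ that are strongly convex on $[-1,1]^n$. Then $N_n$ grows faster than every power of $n$.
\end{cor}

The assumption holds in particular if all estimators $L(\bX)$ are feasible and satisfy Jensen's inequality \eqref{eq:jensen} for these costs.

\begin{proof}
Take $g$ from the proof of Theorem~\ref{thm:cubic}, with $\eta=1/2$ and $m$ variables. It is non-negative on the cube, and $\Lambda(g)<0$ by \eqref{eq:cubicgap} with $\vy=\vO$. So the quoted theorem applies, with $\ell$ as large as we like if $m$ is large.

For $\varepsilon>0$, the cubic $g(\bX_S)+\varepsilon\norm{\bX}^2$ is strongly convex on $[-1,1]^n$ with minimum $0$. Letting $\varepsilon\to0$, we see that the linear inequality $L(g(\bX_S))\geq0$ is valid on $\cL_n$. Its slack at the evaluation in $\vx$ is $g(\vx_S)$. By the factorization theorem \cite{GPT13}, a matrix of such slacks has positive semidefinite rank at most $N_n+1$. Hence $N_n+1\geq c(g)(n/\log n)^{\ell/4}$.
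\end{proof}

\begin{rem}[Limitations]
Our instances come from the probabilistic method, and we have not optimized the constants. The lower bounds concern large $n$ and say nothing about problems in a few variables. Corollary~\ref{cor:lifts} does not cover formulations whose constraints depend on the cost.
\end{rem}

\section{Conclusion}\label{sec:concl}

We determined the worst-case level at which the linear estimator of the moment-SoS hierarchy finds the minimizer of a strongly convex polynomial on the hypercube. It has order $n\sqrt\kappa$, whereas the first level suffices under SoS convexity. Convexity without an algebraic certificate therefore gives finite convergence, but it does not make the hierarchy efficient. The same is true for feasibility of the estimator.

Three questions remain open. We do not know whether the term $\log\kappa$ in the bound for the quadratic module can be removed; it matters only when $\log\kappa$ is much larger than $n$. On the Euclidean ball, Remark~\ref{rem:ball} gives a linear lower bound, but not with a bounded condition number. Finally, it would be interesting to know whether the epigraph of a single convex quartic can require semidefinite representations of superpolynomial size.

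\section*{Appendix}
\appendix

\section{Random parity equations}\label{app:inst}

We prove Proposition~\ref{prop:inst}. The spectral bound uses the following converse of the expander mixing lemma, in which $\chi_S$ is the indicator vector of $S$.

\begin{lem}[{Bilu and Linial \cite[Lemma 3.3]{BL06}}]\label{lem:BL}
Let $B$ be a real symmetric matrix with zero diagonal whose rows have $\ell^1$-norm at most $D$, and let $0<\alpha\leq D$. If $|\chi_S^TB\chi_{S'}|\leq\alpha\sqrt{|S||S'|}$ for all disjoint sets $S,S'$, then $\norm{B}\leq C\alpha\big(1+\log(D/\alpha)\big)$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:inst}]
Write $n=3N$ and split $[n]$ into parts $V_1,V_2,V_3$ of size $N$. Choose independent uniform bijections $\pi_t:V_1\to V_2$ and $\pi_t':V_1\to V_3$ for $t\in[\Delta]$. The members of $E$, called edges, are the triples $\{i,\pi_t(i),\pi_t'(i)\}$, labelled by $(i,t)$. Then a) holds. Put $c_0:=1/(18\cdot1800^3)$, so that $6\ell\leq N/(1800\Delta)^3$. We will use that a uniform bijection maps $j$ given points into a given set of size at most $s$ with probability at most $(s/N)^j$. Below, $\mathrm e$ is Euler's number.

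\begin{enumerate}
\item \textit{Expansion.} Let $1\leq j\leq6\ell$ and $s:=\lfloor5j/3\rfloor$. The probability that some set of $s$ vertices contains $j$ edges is at most
\begin{equation*}
    \binom{3N}{s}\binom{\Delta s}{j}\Big(\frac sN\Big)^{2j}\leq\Big(\frac{3\mathrm eN}s\Big)^{5j/3}\Big(\frac{5\mathrm e\Delta}3\Big)^j\Big(\frac sN\Big)^{2j}\leq\Big(180\Delta\big(\tfrac jN\big)^{1/3}\Big)^j\leq10^{-j}.
\end{equation*}
So with probability at least $8/9$, any $j$ edges with $1\leq j\leq6\ell$ cover more than $5j/3$ vertices. In particular, the edges are distinct. Counting the $3j$ incidences shows that more than $j/3$ vertices are covered exactly once. Let $\partial E'$ be the set of vertices that lie in an odd number of edges of $E'\subset E$. We obtain
\begin{equation}\label{eq:expansion}
    |\partial E'|>|E'|/3\quad\text{whenever }1\leq|E'|\leq6\ell.
\end{equation}

\item \textit{Small sets are sparse.} Between any two of the parts, the edges induce $\Delta$ independent uniform perfect matchings. Let $1\leq s\leq N/\sqrt\Delta$, $\zeta:=s\sqrt\Delta/N\leq1$ and $j:=\lceil10\sqrt\Delta\,s\rceil$. The probability that some set of $s$ vertices contains $j$ pairs from these matchings is at most
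\begin{equation*}
    \binom{3N}s\binom{\Delta s}j\Big(\frac sN\Big)^j\leq\bigg(\frac{3\mathrm e\sqrt\Delta}\zeta\Big(\frac{\mathrm e\zeta}{10}\Big)^{10\sqrt\Delta}\bigg)^s\leq100^{-s}.
\end{equation*}
We sum over $s$ and over the three pairs of parts. It follows that we can fix $E$ such that \eqref{eq:expansion} holds and every $S$ with $|S|\leq N/\sqrt\Delta$ contains at most $30\sqrt\Delta\,|S|$ two-element subsets of edges, counted with multiplicity.

\item \textit{Choice of the signs.} Choose the $b_e$ independently and uniformly. Let $\vx\in\{\pm1\}^n$, and let $S,S'$ be disjoint sets of sizes $1\leq s\leq s'$. The quantity $Y:=\chi_S^T\nabla^2W(\vx)\chi_{S'}$ has the form $\sum_eb_ew_e$, where $|w_e|\leq2$ and at most $\Delta s$ of the $w_e$ are non-zero. By Hoeffding's inequality, $|Y|>6\sqrt{\Delta sn}$ has probability at most $2\exp(-9n/2)$. There are at most $6^n$ triples $(\vx,S,S')$. So we can fix signs for which $|Y|\leq6\sqrt{\Delta sn}$ holds for all of them.

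\item \textit{Proof of b).} We claim that $|Y|\leq60\Delta^{3/4}\sqrt{ss'}$. If $s'\geq n/(6\sqrt\Delta)$, this follows from Step 3. If $s\leq s'/\sqrt\Delta$, it follows from $|Y|\leq2\Delta s$. In the remaining case we have $|S\cup S'|\leq N/\sqrt\Delta$ and $s'\leq\Delta^{1/4}\sqrt{ss'}$, and Step 2 gives $|Y|\leq60\sqrt\Delta\,s'$. This proves the claim.

The matrix $\nabla^2W(\vx)$ has zero diagonal, and its rows have $\ell^1$-norm at most $2\Delta$. Lemma~\ref{lem:BL} with $D=60\Delta$ and $\alpha=60\Delta^{3/4}$ gives
\begin{equation*}
    \norm{\nabla^2W(\vx)}\leq C\Delta^{3/4}(1+\log\Delta)\leq C_0\Delta^{4/5}.
\end{equation*}
The left-hand side is convex in $\vx$, so the bound extends from the vertices to the cube.

\item \textit{Proof of c), following \cite{Gri01,Scho08}.} Call a set $S$ with $|S|\leq\ell$ \emph{derivable} if $S=\partial E'$ for some $E'$ with $|E'|\leq6\ell$. By \eqref{eq:expansion}, we then have $|E'|\leq3\ell$. Applying \eqref{eq:expansion} to a symmetric difference shows that $E'$ is unique. Define $\Lambda(\bX^S):=\prod_{e\in E'}b_e$ if $S$ is derivable, and $\Lambda(\bX^S):=0$ otherwise. Extend $\Lambda$ to $\R[\bX]_\ell$ by linearity and the relations $X_i^2=1$.

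If $S$ and $S'$ are derivable and their symmetric difference $S\oplus S'$ has size at most $\ell$, then $S\oplus S'$ is derivable and
\begin{equation}\label{eq:mult}
    \Lambda(\bX^{S\oplus S'})=\Lambda(\bX^S)\Lambda(\bX^{S'}).
\end{equation}
The empty set and all edges are derivable. Hence $\Lambda(1)=1$, and $\Lambda(b_e\bX^e\bX^S)=\Lambda(\bX^S)$ for $|S|\leq\ell-3$. No singleton is derivable: by \eqref{eq:expansion} it would equal $\partial E'$ with $|E'|\leq2$, but such a set has size $3$ or even size. So $\Lambda(\bX)=\vO$.

Finally, call two sets of size at most $\ell/2$ equivalent if their symmetric difference is derivable. By the above, this is an equivalence relation. Choose a representative $S_0$ in each class. For $q=\sum_{|S|\leq\ell/2}q_S\bX^S$, the identity \eqref{eq:mult} gives
\begin{equation*}
    \Lambda(q^2)=\sum_{S_0}\Big(\sum_{S\sim S_0}q_S\,\Lambda(\bX^{S\oplus S_0})\Big)^2\geq0.\qedhere
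\end{equation*}
\end{enumerate}
\end{proof}

\section{A Positivstellensatz with degree linear in the dimension}\label{app:psatz}

We prove Proposition~\ref{prop:psatz}. Fang and Fawzi \cite{FF21} used the kernel method for polynomial matrices on the sphere, where they obtained degrees linear in $n$. On the cube, Laurent and Slot \cite{LS23} used products of Jackson kernels, and Baldi and Slot \cite{BS24} passed from the preordering of a slightly larger cube to the quadratic module. We add two ingredients that keep the degree linear in $n$: Lemma~\ref{lem:dimfree} and the expansion \eqref{eq:budget}.

Let $\nu$ be the Chebyshev probability measure on $[-1,1]$, and let $T_j,U_j$ be the Chebyshev polynomials of the first and second kind. Fix any norm on the space of linear maps $\R[t]_k\to\R[t]_k$, and let $\mathcal A$ be the affine subspace of the maps with $A1=1$. For $A\in\mathcal A$, let $A^{\otimes n}$ apply $A$ in each variable.

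\begin{lem}\label{lem:dimfree}
For all $n$, all $q\in\R[\bX]_k$ and all $A\in\mathcal A$ with $\norm{A-\id}\leq1$,
\begin{equation*}
    \max_\bK|A^{\otimes n}q-q|\leq C(k)\,\norm{A-\id}\,\max_\bK|q|.
\end{equation*}
\end{lem}

\begin{proof}
Fix $\vx\in\bK$ and put $\Phi(A):=(A^{\otimes n}q)(\vx)$. A monomial of $q$ involves at most $k$ variables, so $\Phi$ is a polynomial of degree at most $k$ on $\mathcal A$.

Every $A\in\mathcal A$ can be written as $(Ap)(t)=\int a(t,v)p(v)\,\od\nu(v)$, with a unique kernel $a$ of degree at most $k$ in each variable. The kernel depends linearly on $A$ and satisfies $\int a(t,v)\,\od\nu(v)=1$. The map $A_0:p\mapsto\int p\,\od\nu$ has kernel $a=1$. Hence $a\geq0$ on $[-1,1]^2$ for all $A$ in a ball of $\mathcal A$ around $A_0$ whose radius depends only on $k$. For these $A$, the number $\Phi(A)$ is an average of values of $q$ on $\bK$, so $|\Phi(A)|\leq\max_\bK|q|$.

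The supremum over this ball is a norm on the finite-dimensional space of polynomials of degree at most $k$ on $\mathcal A$. Up to a factor $C(k)$, it therefore bounds the Lipschitz constant of $\Phi$ on $\{\norm{A-\id}\leq1\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psatz}]
Write $\bU:=\bX-\vy$. We use the Markov-Luk\'acs theorem: a polynomial of degree at most $2r$ that is non-negative on $[-1,1]$ equals $s_0+(1-t^2)s_1$, with $s_0,s_1\in\Sigma$ and both summands of degree at most $2r$.

\begin{enumerate}
\item \textit{The kernel.} For an integer $r\geq3$, the classical Jackson kernel provides numbers $\lambda_j$ with $|1-\lambda_j|\leq Cj^2/r^2$, and $\lambda_j=0$ for $j>2r$, such that
\begin{equation*}
    J(t,v):=1+2\sum_{j=1}^{2r}\lambda_jT_j(t)T_j(v)\geq0\quad\text{on }[-1,1]^2.
\end{equation*}
Put $\beta:=\sqrt{1-4/r^2}$ and $Z_0(t,v):=J(\beta t,v)$. The map $(Ap)(t):=\int Z_0(t,v)p(v)\,\od\nu(v)$ fixes $1$ and sends $T_j(t)$ to $\lambda_jT_j(\beta t)$. For $r\geq C(k)$ it is invertible on $\R[t]_k$, its inverse preserves degrees, and $\norm{A^{-1}-\id}\leq C(k)/r^2$. Define
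\begin{equation*}
    \tilde H:=(A^{-1})^{\otimes n}\big(H-\tfrac12I\big)=\sum_{|\balpha|\leq k}\tilde H_{\balpha}\bX^{\balpha}.
\end{equation*}
We apply Lemma~\ref{lem:dimfree} to $\vw^T(H-\frac12I)\vw$ for unit vectors $\vw$. For $r:=\lceil C(k)\sqrt\kappa\rceil$ with $C(k)$ large, this gives $0\preceq\tilde H\preceq2\kappa I$ on $\bK$. Let $\nu'$ be a Gauss quadrature rule for $\nu$ that is exact in degree $2r+k$. Then
\begin{equation}\label{eq:rep}
    \bU^T\big(H-\tfrac12I\big)\bU=\int\prod_{i=1}^nZ_0(X_i,v_i)\;\bU^T\tilde H(\vv)\bU\;\od\nu'^{\otimes n}(\vv),
\end{equation}
and the integral is a finite sum with positive weights.

\item \textit{The preordering.} Put $g(t):=1-\beta^2t^2$. For each node $v$, the Markov-Luk\'acs theorem for $J(\cdot,v)$ gives $Z_0=s_0+gs_1$, where $s_0,s_1$ are sums of squares in $t$. Since $g=(1-\beta^2)+\beta^2(1-t^2)$, the polynomial \eqref{eq:rep} belongs to $\cT_{2rn+2}$. Adding $\frac14\norm{\bU}^2$ proves the claim for the preordering.

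\item \textit{Expanding the kernel into squares.} Let
\begin{equation*}
    B(t):=\frac1r\sum_{j=1}^rT_j(\beta t)^2,\qquad V(t):=\frac1r\sum_{j=1}^rU_{j-1}(\beta t)^2.
\end{equation*}
Pell's identity gives $B+gV=1$. For $|t|\leq1$ write $\beta t=\cos\theta$. Then $|\sin\theta|\geq2/r$, and
\begin{equation*}
    B(t)=\frac12+\frac1{2r}\sum_{j=1}^r\cos(2j\theta)\leq\frac12+\frac1{2r|\sin\theta|}\leq\frac34.
\end{equation*}
Define $Z_j:=B^jgs_1$ for $j\geq1$, and $S_j:=Z_j-Z_{j+1}$ for $j\geq0$. Then $S_0=s_0+g^2Vs_1$ and $S_j=B^jg^2Vs_1$ for $j\geq1$, so every $S_j$ is a sum of squares in $t$. Both $S_j$ and $Z_j$ have degree at most $2r(j+2)$, and
\begin{equation}\label{eq:decay}
    0\leq S_j\leq Z_j\leq(3/4)^jZ_0\quad\text{for }|t|\leq1.
\end{equation}

\item \textit{A common degree budget.} For a non-zero multi-index $\vj\in\N^n$, let $l(\vj)$ be the position of its last non-zero entry. For every integer $M\geq1$,
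\begin{equation}\label{eq:budget}
    \prod_{i=1}^nZ_0(X_i,v_i)=\sum_{|\vj|<M}\prod_{i=1}^nS_{j_i}(X_i,v_i)+\sum_{|\vj|=M}\ \prod_{i<l(\vj)}S_{j_i}(X_i,v_i)\prod_{i\geq l(\vj)}Z_{j_i}(X_i,v_i).
\end{equation}
This follows by induction on $n$. Write $Z_0=\sum_{j_1<M}S_{j_1}+Z_M$ in the first variable, and for each $j_1<M$ expand the other factors with $M-j_1$ in place of $M$.

We insert \eqref{eq:budget} into \eqref{eq:rep} and put $d':=2r(M+2n)$. The first sum yields some $\sigma\in\Sigma$ of degree at most $d'+2$. In the second sum we expand $\tilde H$ into monomials, after which the integrals factor over the variables. By \eqref{eq:decay} and $\int Z_0(t,v)\,\od\nu'(v)=1$, we obtain
\begin{equation}\label{eq:error}
    \bU^T\big(H-\tfrac12I\big)\bU=\sigma+(3/4)^M\sum_{|\vj|=M}\ \sum_{|\balpha|\leq k}a_{\vj,\balpha}\,\bU^T\tilde H_{\balpha}\bU.
\end{equation}
Here each $a_{\vj,\balpha}$ has degree at most $d'$ and is a product $\prod_ia_i(X_i)$ with $|a_i|\leq1$ on $[-1,1]$.

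\item \textit{Absorbing the error.} For such a product $a$, the Markov-Luk\'acs theorem gives
\begin{equation*}
    1-a^2=\sum_{i=1}^n\big(1-a_i(X_i)^2\big)\prod_{i'<i}a_{i'}(X_{i'})^2\in\cQ_{2d'}.
\end{equation*}
Hence $1\pm a=\frac12(1\pm a)^2+\frac12(1-a^2)\in\cQ_{2d'}$. For a constant symmetric matrix $P$, it follows that
\begin{equation*}
    \norm{P}\norm{\bU}^2+a\,\bU^TP\bU=\sum_{\pm}\frac{1\pm a}2\,\bU^T\big(\norm{P}I\pm P\big)\bU\in\cQ_{2d'+2}.
\end{equation*}
By \eqref{eq:error}, we thus have $\bU^T(H-\frac14I)\bU\in\cQ_{2d'+2}$ as soon as
\begin{equation}\label{eq:small}
    (3/4)^M\binom{M+n-1}{n-1}\sum_{|\balpha|\leq k}\norm{\tilde H_{\balpha}}\leq\frac14.
\end{equation}
Each $\tilde H_{\balpha}$ is a coefficient of the restriction of $\tilde H$ to at most $k$ variables, so $\norm{\tilde H_{\balpha}}\leq C(k)\kappa$. The power series of $(1-z)^{-n}$ at $z=7/8$ shows that the binomial coefficient is at most $8^n(8/7)^M$. So the left-hand side of \eqref{eq:small} is at most $C(k)\kappa(n+1)^k8^n(6/7)^M$. Hence \eqref{eq:small} holds for some $M\leq C(k)(n+\log\kappa)$, and then $2d'+2\leq C(k)(n+\log\kappa)\sqrt\kappa$.\qedhere
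\end{enumerate}
\end{proof}

\end{document}
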